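# Strong laws for functions of uniform spacings: an integral test and sharp counterexamples

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $\hat F_n$ be the empirical distribution function of the transformed uniform spacings, let $0\le\alpha<\frac12$ and put $p=1/(1-\alpha)$. For $h\in L^p(0,1)$, let $T(h)$ be the almost sure upper limit of $n^\alpha|\int h\,d\hat F_n-\int h|$, and $M(h)$ that of the largest contribution of a single spacing. For independent observations both would vanish. We compute $M(h)$ by an integral test that needs no regularity of $h$, and we find all pairs $(M,T)$ that occur in $L^s$. For $p<s<2p$ they are exactly those with $M\le T\le(\lceil p/(s-p)\rceil-1)M$, so the test is necessary and sufficient for the strong law. For $s=p$ all pairs with $M\le T$ occur, and for $s\ge2p$ only $(0,0)$. Thus the zero-or-infinity alternative in the weighted Glivenko–Cantelli theorem of Einmahl and van Zuijlen does not extend to general functions, even smooth ones that are unbounded only in the left tail. The examples exploit prime sample sizes. We also close the gap in those authors' Cramér–von Mises-type theorem, for their class of weights.

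*Keywords:* Glivenko–Cantelli theorems, integral test, Kronecker's theorem, strong law of large numbers, uniform spacings.

## 1. Introduction and main results

Let $U_1,U_2,\ldots$ be independent and uniform on $(0,1)$. At stage $n\ge2$ the points $U_1,\ldots,U_{n-1}$ cut $[0,1]$ into $n$ intervals. Their lengths, from left to right, are the spacings $D_{1,n},\ldots,D_{n,n}$. Put $G(x)=1-e^{-x}$ and

$$\hat F_n(t)=n^{-1}\#\{i:G(nD_{i,n})\le t\}.$$

Throughout, $0\le\alpha<\frac12$, $p=1/(1-\alpha)$ and $L^s=L^s(0,1)$. Let $Q_\tau$ consist of the bounded functions $q:(0,1]\to(0,\infty)$ for which $q(t)/t^\tau$ is non-increasing. Our starting point is the following result.

**Theorem** (Einmahl and van Zuijlen, 1992). *Let $q,\tilde q\in Q_{1-\alpha}$. Almost surely,*

$$\limsup_{n\to\infty}\ \sup_{0<t<1}\frac{n^\alpha|\hat F_n(t)-t|}{q(t)\tilde q(1-t)}\tag{1.1}$$

*equals $0$ if $\int_0^1\{q(t)^{-p}+\log(1/t)\tilde q(t)^{-p}\}\,dt<\infty$, and equals $\infty$ otherwise.*

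This theorem has three notable features. Its condition differs from the one for independent observations only by a logarithm in the right tail. The upper limit is either $0$ or $\infty$. Finally, as the proof shows, a single spacing accounts for any failure of convergence.

A principal application is to strong laws for functions of spacings. We determine how far the three features persist when the weighted indicators in (1.1) are replaced by a general Borel function $h\in L^p$. Define

$$T_n(h)=n^\alpha\Big|\int h\,d\hat F_n-\int_0^1h(t)\,dt\Big|,\qquad M_n(h)=n^{\alpha-1}\max_{i\le n}|h(G(nD_{i,n}))|,$$

and the Kolmogorov–Smirnov-type statistic $T_n^*(h)=\sup_{0<t\le1}T_n(h1_{(0,t]})$. By the Hewitt–Savage law, their upper limits are almost surely constants $T(h),M(h),T^*(h)\in[0,\infty]$. For independent observations, $h\in L^p$ is precisely the condition of the Marcinkiewicz–Zygmund strong law.

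The first theorem decides whether the spacings visit an arbitrary sequence of sets infinitely often.

**Theorem 1.** *Let $B_2,B_3,\ldots$ be Borel subsets of $(0,1)$, and put $\Phi(x)=\sup\{n^2e^{-nx}:x\in B_n\}$, with $\sup\emptyset=0$. Then*

$$P(\text{for infinitely many }n,\ D_{i,n}\in B_n\text{ for some }i)=\begin{cases}0&\text{if }\int_0^1\Phi<\infty,\\[2pt] 1&\text{if }\int_0^1\Phi=\infty.\end{cases}$$

For $c>0$ write

$$\mathcal I(h,c)=\int_0^1\sup\{n^2e^{-nx}:n\ge2,\ |h(G(nx))|>cn^{1-\alpha}\}\,dx.$$

**Corollary 1.** *For every Borel function $h$,*

$$M(h)=\inf\{c>0:\mathcal I(h,c)<\infty\},\tag{1.2}$$

*where $\inf\emptyset=\infty$. Moreover, for every integer $d\ge1$,*

$$\limsup_{n\to\infty}M_{dn}(h)=d^{\alpha-1}M(h)\quad a.s.\tag{1.3}$$

**Remark 1.** If $0<M(h)<\infty$, then (1.3) forces the even and the odd sample sizes to have different upper limits. One might expect this to be impossible, but Theorem 2B shows that it happens.

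The next two theorems form our main result. For $s>p$ put

$$K_s=\Big\lceil\frac p{s-p}\Big\rceil-1 .$$

**Theorem 2A.** *If $h\in L^p$, then $M(h)\le T(h)$. If $h\in L^s$ with $p<s<2p$, then*

$$M(h)\le T(h)\le T^*(h)\le K_sM(h).\tag{1.4}$$

*If $h\in L^{2p}$, then $M(h)=T(h)=T^*(h)=0$. Hence, if $h\in L^s$ for some $s>p$, each of the statements $T_n(h)\to0$ a.s. and $T_n^*(h)\to0$ a.s. is equivalent to*

$$\mathcal I(h,c)<\infty\quad\text{for all }c>0.\tag{1.5}$$

There are no other restrictions on the pair $(M,T)$.

**Theorem 2B.** *Let $p\le s<2p$ and $0\le\beta\le\gamma\le\infty$. If $s>p$, assume also that $\gamma\le K_s\beta$. Then there is a non-negative $h\in L^s\cap C^\infty(0,1)$, vanishing on $[\frac12,1)$, such that*

$$M(h)=\beta,\qquad T(h)=\gamma .$$

**Remark 2.** Take $\alpha=0$. In $L^{3/2}$ we always have $T=M$, and every value in $[0,\infty]$ occurs. The best constant in (1.4) rises to $2,3,4,\ldots$ as $s$ falls below $\frac32,\frac43,\frac54,\ldots$. In $L^1$ the averages $\int h\,d\hat F_n$ can be almost surely unbounded although their largest term tends to zero almost surely.

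We can also say exactly what the distribution of $h$ guarantees.

**Corollary 2.** *Let $X\ge0$ with $EX^p<\infty$, and let $\mathcal H$ be the set of functions on $(0,1)$ that are distributed as $X$ under Lebesgue measure.*

(i) *$T(h)=0$ for all $h\in\mathcal H$ if and only if $EX^{2p}<\infty$. In fact, $T(h)=\infty$ for every $h\in L^p$ such that, for some $0<t_0<t_1<1$, $|h|$ is non-increasing on $(t_0,t_1)$ and $\int_{t_0}^{t_1}|h|^{2p}=\infty$.*

(ii) *Let $\alpha=0$. Condition (1.5) implies $T(h)=0$ throughout $\mathcal H$ if and only if $EX^s<\infty$ for some $s>1$.*

For example, with $\alpha=0$ and $0<\kappa<1$, the function $|t-\frac12|^{-\kappa}$ obeys the strong law for spacings if and only if $\kappa<\frac12$.

Our last result concerns the statistic

$$\Lambda_{n,r}=\int_0^1\Big(\frac{|\hat F_n(t)-t|}{q(t)\tilde q(1-t)}\Big)^r dt,\qquad r>0,\quad q,\tilde q\in Q_{(r+1)/r}.$$

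Einmahl and van Zuijlen (1992, Theorem 2A) proved that $\Lambda_{n,r}\to0$ a.s. if $q(t)^{-r/(r+1)}$ and $(\log(1/t)/\tilde q(t))^{r/(r+1)}$ are integrable. The exact condition is as follows.

**Theorem 3.** *Let $r>0$ and $q,\tilde q\in Q_{(r+1)/r}$. Almost surely, $\limsup_n\Lambda_{n,r}$ equals $0$ if*

$$\int_0^1\Big\{\Big(\frac t{q(t)}\Big)^r+\Big(\frac t{\tilde q(t)}\Big)^r+\frac{t^{1/r}}{q(t)}+\frac{t^{1/r}\log(1/t)}{\tilde q(t)}\Big\}dt<\infty,$$

*and equals $\infty$ otherwise.*

For $q\equiv1$ and $\tilde q(t)=t^{1+1/r}\log^\kappa(e/t)$, this replaces $\kappa>2+1/r$ by $\kappa>\max(2,1/r)$.

**Discussion of the results.** Strong bounds and series tests for the largest and smallest spacings were obtained by Devroye (1981, 1982), Deheuvels (1982) and Einmahl and van Zuijlen (1988). They concern the cases of Theorem 1 in which $B_n$ is a terminal or an initial interval.

Beirlant and van Zuijlen (1985) proved strong laws for functions of ordered spacings. Penrose (2007) gives sufficient moment and growth conditions for strong laws for general local functionals of a sample. The sufficiency of $L^{2p}$ in Theorem 2A is essentially classical complete convergence (Hsu and Robbins, 1947; Baum and Katz, 1965), and our upper bound in (1.4) uses the truncation method of that theory. Pruss (1996) found a second moment threshold for randomly sampled Riemann sums. Successive samples of spacings, however, share almost all their members, so complete convergence does not by itself give necessary conditions. We know of no earlier necessary and sufficient condition for the strong law for spacings that is free of regularity assumptions on $h$.

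Arithmetic enters because a spacing of length $x$ is evaluated at $nx,(n+1)x,\ldots$ for as long as it survives. The use of sets that are nearly invariant under many integer dilations goes back to Marstrand's (1970) disproof of Khinchin's conjecture. Buczolich and Mauldin (1999) used simultaneous approximation in a related way for the series $\sum f(nx)$. Lemma 2 below adapts these ideas to spacings.

For independent observations and $r\ge1$, the counterpart of Theorem 3 follows from the strong law in Banach spaces; see Norvaiša (1994) for quasi-Banach function spaces.

One case remains undecided. If $h\in L^p$ lies in no $L^s$ with $s>p$, then (1.5) is necessary but in general not sufficient, and we give no characterization there.

## 2. Proofs of the results

The results are proved in the order stated. We write $b_n=n^{1-\alpha}=n^{1/p}$ and $f=h\circ G$, and also use $T(f),M(f)$ for $T(h),M(h)$. The standard exponential measure of a set $A$ is $G(A)$. Constants $C$ may change from line to line. We begin with a standard comparison.

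**Lemma 1.** *If $m\le3n/4$, then any $m$ of the variables $nD_{i,n}$ have a joint density bounded by $Ce^{-(x_1+\cdots+x_m)}$, where $C$ is absolute.*

**Proof.** The vector $(nD_{i,n})_i$ is distributed as $n$ independent standard exponentials conditioned to have sum $n$ (see Pyke, 1965). With $u=x_1+\cdots+x_m$, the density is therefore $e^{-u}g_{n-m}(n-u)/g_n(n)$, where $g_k$ is the gamma density of shape $k$. Stirling's formula gives $\sup g_k\le Ck^{-1/2}$ and $1/g_n(n)\le Cn^{1/2}$. □

Consequently, after splitting a sum over the spacings into two halves, we may apply inequalities for independent variables to each half, at the cost of a constant factor.

**Proof of Theorem 1.** First suppose that $\int\Phi<\infty$. For $k\ge2$, let $\nu_k(x)$ be the least $n\in[2^k,2^{k+1})$ with $x\in B_n$. Terms for which there is no such $n$ are omitted below.

Suppose a visit occurs at a stage in $[2^k,2^{k+1})$. Then two of the points $0,1,U_1,\ldots,U_{2^{k+1}-2}$ are at a distance $x<1$ for which $\nu_k(x)$ exists, and none of $U_1,\ldots,U_{\nu_k(x)-1}$ lies strictly between them. There are at most $2\cdot4^k$ pairs, and for each pair other than $\{0,1\}$ the distance has density at most $2$. The probability of such a visit is thus at most

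$$4^{k+1}\int_0^1(1-x)^{\nu_k(x)-3}dx\le C\int_0^1\nu_k(x)^2e^{-\nu_k(x)x}dx.\tag{2.1}$$

Fix $x$ and consider the indices $k$ of one parity. The numbers $u_k=\nu_k(x)x$ at least double at each step. The sum of $u_k^2e^{-u_k}$ over $u_k\le3$ is at most $C$ times its last term. The sum over $u_k>3$ is at most twice its first term, because $u^3e^{-u}$ decreases for $u\ge3$. Hence

$$\sum_k\nu_k(x)^2e^{-\nu_k(x)x}\le C\Phi(x).$$

So the bounds (2.1) are summable, and the Borel–Cantelli lemma applies.

Now suppose that $\int\Phi=\infty$. Where $\Phi(x)>0$, let $\nu(x)$ be the least $n$ attaining the supremum. Put

$$H_n=\{x:\nu(x)=n,\ nx\le3\log n\},\qquad e_n=n^2\int_{H_n}e^{-nx}dx,\qquad Y_n=\#\{i:D_{i,n}\in H_n\}.$$

The sets $H_n\subset B_n$ are pairwise disjoint. The restriction $nx\le3\log n$ removes at most $\sum n^{-2}$ from $\int\Phi$, so $\sum e_n=\infty$. We use only $n\ge n_0$, where $n_0\ge4$ is so large that $3\log n/n\le\frac12$ for $n\ge n_0$. By direct calculation and Lemma 1,

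$$EY_n=n(n-1)\int_{H_n}(1-x)^{n-2}dx=(1+o(1))e_n,\qquad EY_n^2\le C(e_n+e_n^2).\tag{2.2}$$

Let $n_0\le m<n$ and $x\in H_m$. Writing $|\cdot|$ for Lebesgue measure, we claim that

$$E(Y_n\mid D_{1,m}=x)\le Ce_n+C|H_n\cap(0,x)|/x.\tag{2.3}$$

Under this conditioning the cut points at stage $n$ are $x$ and $n-2$ independent points. Of these, $m-2$ are uniform on $(x,1)$ and $l=n-m$ are uniform on $(0,1)$.

Consider first the intervals inside $[x,1]$. There are at most $n^2$ choices of endpoints. At least one endpoint is random, so their distance has density at most $4$. Each other random point falls in a given subinterval of $[x,1]$ of length $y$ with probability at least $y$. These intervals therefore contribute at most $4n^2\int_{H_n}(1-y)^{n-4}dy\le Ce_n$.

The interval $[0,x]$ itself contributes nothing, since $x\notin H_n$. The lengths $y$ of its proper subintervals at stage $n$ have intensity

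$$2l(1-y)^{l-1}+l(l-1)(x-y)(1-y)^{l-2}\le C(l+l^2x)e^{-ly},\qquad 0<y<x.$$

For $y\le x/4$ we have $e^{my}\le m^{3/4}$ and $l+l^2x\le n^2(1+3\log m)/m$, so the intensity is at most $Cn^2e^{-ny}$. For $y>x/4$ it is at most $C(y^{-1}+xy^{-2})\le C/x$. This proves (2.3).

The spacings at stage $m$ are exchangeable, and the conditional mean of $Y_n$ is a symmetric function of them. Thus $EY_mY_n=mE[1_{H_m}(D_{1,m})Y_n]$. Put $\Sigma_N=\sum_{n_0\le n\le N}e_n$. From (2.3) and the disjointness of the $H_n$ we get

$$\sum_{m<n\le N}EY_mY_n\le C(\Sigma_N+1)EY_m.$$

Together with (2.2), this gives $E(\sum_{n_0\le n\le N}Y_n)^2\le C\Sigma_N^2$ for large $N$. The Paley–Zygmund inequality now yields, for any random variables $Y_n'$,

$$\big[\,0\le Y_n'\le Y_n,\ \ EY_n'=(1+o(1))e_n\,\big]\ \Longrightarrow\ P\Big(\sum_nY_n'=\infty\Big)>0.\tag{2.4}$$

Take $Y_n'=Y_n$ and apply the Hewitt–Savage law. □

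**Proof of Corollary 1.** For (1.2), apply Theorem 1 to

$$B_n=\{x\in(0,1):|f(nx)|>cb_n\}.\tag{2.5}$$

For (1.3), keep only the sets $B_{dn}$, $n\ge2$. The substitution $y=d\cdot x$ turns the integral of Theorem 1 into

$$d\int_0^d\sup\{n^2e^{-ny}:|f(ny)|>cb_db_n\}\,dy.$$

This is finite if and only if $\mathcal I(h,cb_d)$ is finite. □

**Proof of Theorem 2A.** Let $h\in L^p$ and $\mu=\int h$. To prove $M(h)\le T(h)$, fix $0<c<M(h)$ and $\varepsilon>0$. For the sets (2.5) the integral in Theorem 1 diverges. With $H_n$ as in its proof, let $Y_n'$ count the indices $i$ for which

$$D_{i,n}\in H_n\quad\text{and}\quad\Big|\sum_{j\ne i}(f(nD_{j,n})-\mu)\Big|\le\varepsilon b_n.\tag{2.6}$$

For large $n$, the density of $nD_{i,n}$ at $u\le3\log n$ is at least $e^{-u}/2$. By Lemma 1, given $D_{i,n}=x\in H_n$, each half of the other normalized spacings has a law bounded by $C$ times that of independent exponentials. The Marcinkiewicz–Zygmund law shows that the second condition in (2.6) has conditional probability tending to $1$, uniformly in $x\in H_n$. Hence (2.4) applies. When $Y_n'>0$ we have $T_n(h)\ge c-\varepsilon-|\mu|/b_n$. So the constant $T(h)$ is at least $c-\varepsilon$, and $T(h)\ge M(h)$ follows.

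Next let $h\in L^s$ with $p<s\le2p$. Put $\sigma=s/p-1$ and $K=K_s$, so that $(K+1)\sigma\ge1$. Fix $\varepsilon>0$, on which constants may now depend, and write

$$h=h_n'+h_n'',\qquad h_n'=h1_{\{|h|\le\varepsilon b_n\}},\qquad \pi_n=n\,\big|\{|h|>\varepsilon b_n\}\big|.$$

Since $h\in L^s$, we have $\pi_n\le Cn^{-\sigma}$ and $\sum n^{\sigma-1}\pi_n<\infty$. Therefore

$$\sum\pi_n^{K+1}\le C\sum n^{-K\sigma}\pi_n<\infty.$$

By Lemma 1 and the Borel–Cantelli lemma, almost surely at most $K$ of the values $|f(nD_{i,n})|$ exceed $\varepsilon b_n$ for all large $n$. If $s=2p$, then $K=0$ and this gives $M(h)=0$. In all cases $n^\alpha\int|h_n''|\le Cn^{-\sigma}$, so

$$\limsup_n T_n^*(h_n'')\le KM(h)\quad a.s.\tag{2.7}$$

Put $\tau=\min(s,2)/p-1>0$. Any function $g$ with $|g|\le|h_n'|$ satisfies $n\int g^2\le Cb_n^2n^{-\tau}$. For a sum $S$ of independent centred variables bounded by $B$, with total variance at most $v$, Bennett's inequality gives

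$$P(|S|>x)\le2\big(ev/(xB)\big)^{x/B}.$$

Apply this to each half of the sum, with $B=2\varepsilon b_n$ and $x=3B/\tau$. Uniformly in such $g$,

$$P(T_n(g)>12\varepsilon/\tau)\le Cn^{-3}.$$

Choose $0=t_0\le\cdots\le t_n=1$ dividing $\int|h|$ into $n$ equal parts, and use the last bound for the $2n$ functions $(h_n')^{\pm}1_{(0,t_j]}$. By monotonicity in $t$, interpolation between grid points costs at most $2n^{\alpha-1}\int|h|$. Hence $\limsup_nT_n^*(h_n')\le24\varepsilon/\tau$ a.s. Combine this with (2.7) and let $\varepsilon\downarrow0$. The last assertion of the theorem follows from (1.2). □

For Theorem 2B we construct a set that the normalized spacings avoid up to stage $N$, but that contains $k$ of them at once shortly afterwards.

**Lemma 2.** *Let $k\ge1$ be an integer, $1/(k+1)<\theta<1/k$ and $0<\eta<1$. Let $J$ be a bounded open interval with positive left endpoint. For every sufficiently large integer $N$ there is an open set $A\subset J$, with $a=G(A)\le N^{-1-\theta}$, that has the following property. Put*

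$$Z_n=\#\{i:nD_{i,n}\in A\},\qquad V_n=(b_N/b_n)(Z_n-na).$$

*Then, with probability at least $1-\eta$,*

(a) *$Z_n=0$ for all $n\le N$;*

(b) *$Z_n\ge k$ and $V_n\ge k-(k+1)\eta$ for some $n\in(N,(1+\eta)N]$;*

(c) *$|V_n|\le k+\eta$ for $N<n\le N^2$, and $|V_n|\le\eta$ for all other $n$.*

**Proof.** Put $\delta=N^{-1-\theta}$.

*Step 1: estimates valid for every $A$ with $a\le\delta$.* Choose $\rho\in(0,\theta)$ with $1+\rho<(k+1)(\theta-\rho)$. For $n\le N^{1+\rho}$, the centring term $(b_N/b_n)na$ is at most $N^{\rho-\theta}$, which tends to $0$. By Lemma 1,

$$\sum_{N<n\le N^{1+\rho}}P(Z_n>k)\le CN^{1+\rho}N^{(k+1)(\rho-\theta)}\to0.$$

For $n>N^{1+\rho}$ and a fixed integer $l\ge1$, Lemma 1 and Rosenthal's inequality give $E(Z_n-na)^{2l}\le C(1+na)^l\le C(n/N)^l$. Hence

$$EV_n^{2l}\le C(N/n)^{l(1-2\alpha)}\le Cn^{-l(1-2\alpha)\rho/(1+\rho)}\le Cn^{-2},$$

if $l$ is large enough. So $P(|V_n|>\eta\text{ for some }n>N^{1+\rho})\to0$.

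It therefore suffices to find $A\subset J$ with $a\le\delta$ such that, with probability at least $1-\eta/2$, (a) holds and $Z_n\ge k$ for some $n\in(N,(1+\eta)N]$.

*Step 2: choice of the set.* Fix $N$. Let $\ell_1,\ldots,\ell_m$ be the primes in $(N,(1+\eta)N]$. The logarithms of the primes are linearly independent over $\mathbb Q$. By Kronecker's theorem there is a sequence of real numbers $\lambda\to\infty$ along which, modulo $1$, we have $\lambda\log\ell\to0$ for every prime $\ell\le N$ and $\lambda\log\ell_i\to i/m$. Thus, modulo $1$,

$$\lambda\log n\to0\quad(n\le N),\qquad\lambda\log\ell_i\to i/m\quad(i\le m).\tag{2.8}$$

With $\|\cdot\|$ denoting distance to the nearest integer, put

$$A_\lambda=\{x\in J:\|\lambda\log x\|<\delta/2\}.$$

If a random variable has a density, then $\lambda$ times it becomes uniform modulo $1$ as $\lambda\to\infty$, by the Riemann–Lebesgue lemma. Hence $G(A_\lambda)\to\delta G(J)<\delta$.

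*Step 3: independence of the phases.* Each stage creates two new intervals. List those created up to stage $2N$ in order of creation, left before right, and call their lengths $L_1,\ldots,L_{4N-2}$. Let $\mathcal C$ record the ordering of $U_1,\ldots,U_{2N-1}$, together with the pairs $(n,v)$, $n\le2N$, for which $nL_v\in J$. It takes finitely many values. Condition on any value of positive probability.

On the open simplex of the given ordering, the $L_v$ are pairwise non-proportional polynomials of degree one in $U_1,\ldots,U_{2N-1}$. By unique factorization, $\sum_vz_v\log L_v$ is non-constant for every non-zero integer vector $(z_v)$. This function is real analytic, so its gradient is non-zero almost everywhere, and its conditional law is absolutely continuous. The Riemann–Lebesgue lemma gives

$$E\Big[\exp\Big(2\pi\mathrm i\lambda\sum_vz_v\log L_v\Big)\,\Big|\,\mathcal C\Big]\to0\qquad(\lambda\to\infty).$$

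So the phases $\lambda\log L_v$ modulo $1$ converge in law, jointly with $\mathcal C$, to independent uniform variables $\xi_v$ that are independent of $\mathcal C$. The conditions on the phases used below have boundaries of measure zero, so their probabilities converge too.

*Step 4: the limiting probabilities.* Fewer than $2N$ intervals are created up to stage $N$. By (2.8), the limiting probability that (a) fails for $A_\lambda$ is at most

$$P(\|\xi_v\|<\delta/2\text{ for some }v\le2N)\le2N\delta=2N^{-\theta}.\tag{2.9}$$

Let $S_i$ be the set of intervals $v$ that are present at stage $\ell_i$ and satisfy $\ell_iL_v\in J$. It is determined by $\mathcal C$. By (2.8), the vector $(Z_{\ell_i})_{i\le m}$ converges in law to the vector with entries

$$\zeta_i=\#\{v\in S_i:\|\xi_v+i/m\|<\delta/2\}.$$

Theorem 2A, applied to $f=1_J$, shows that $NG(J)/2\le\#S_i\le2N$ for all $i$, with probability tending to $1$ as $N\to\infty$. Condition on such a value of $\mathcal C$, and put $W_i=\binom{\zeta_i}k$ and $W=\sum_iW_i$. By the prime number theorem $m\sim\eta N/\log N$, so

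$$EW=\sum_i\binom{\#S_i}k\delta^k\ge\frac{N^{1-k\theta}}{C\log N}\to\infty.$$

The $m$ arcs defining the $\zeta_i$ are disjoint, since $\delta<1/m$. For $i\ne j$, a $k$-subset of $S_i$ and a $k$-subset of $S_j$ are therefore both counted with probability $\delta^{2k}$ if they are disjoint, and with probability $0$ otherwise. So $\operatorname{Cov}(W_i,W_j)\le0$. Also, once $2N\delta\le1$,

$$EW_i^2\le EW_i\sum_{u=0}^k\binom ku(2N\delta)^{k-u}\le2^kEW_i.$$

Chebyshev's inequality gives

$$P(\max_i\zeta_i<k)=P(W=0)\le2^k/EW\to0.\tag{2.10}$$

By (2.9) and (2.10), for every large $N$ the limiting probability of failure is less than $\eta/2$. Take $A=A_\lambda$ with $\lambda$ sufficiently far along the sequence. □

**Proof of Theorem 2B.** We first give a general construction. For $j\ge1$, take integers $k_j\ge1$, numbers $c_j\ge0$ and $\theta_j\in(1/(k_j+1),1/k_j)$, and disjoint intervals $J_j$ as in Lemma 2. Put

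$$\eta_j=\frac{2^{-j}}{(1+c_j)(1+k_j)}.$$

Apply the lemma with large integers $N_j$ satisfying $N_{j+1}>N_j^2$. It provides sets $A_j$ and variables $Z_{n,j},V_{n,j}$. Define

$$f=\sum_jc_jb_{N_j}1_{A_j},\qquad\text{so that}\qquad\int f^s\,dG\le\sum_jc_j^sN_j^{s/p-1-\theta_j}.\tag{2.11}$$

If $\theta_j>s/p-1$ for all $j$, we choose the $N_j$ so large that this series converges. We claim that

$$M(f)=\limsup_jc_j,\qquad T(f)=\limsup_jk_jc_j.\tag{2.12}$$

Almost surely, (a)–(c) hold for all large $j$. We have

$$M_n(f)=\max_jc_j(b_{N_j}/b_n)1_{\{Z_{n,j}\ge1\}},\qquad T_n(f)=\Big|\sum_jc_jV_{n,j}\Big|.$$

Each term of the maximum tends to $0$ as $n\to\infty$. For large $j$, the $j$th term never exceeds $c_j$, by (a). By (b), it is at least $c_j/(1+\eta_j)$ for some $n>N_j$. This proves the first formula.

For each fixed $j$, Theorem 2A gives $V_{n,j}\to0$ a.s. The windows $(N_j,N_j^2]$ are disjoint, and for large $j$ we have $c_j|V_{n,j}|\le2^{-j}$ outside the $j$th window. By dominated convergence, the sum of $c_j|V_{n,j}|$ over all $j$ whose window does not contain $n$ tends to $0$. By (b) and (c), the maximum of $c_j|V_{n,j}|$ over the $j$th window differs from $k_jc_j$ by at most $2^{-j}$. This proves (2.12).

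Now take $J_j=(1/(j+2),1/(j+1))$. For odd $j$, let $k_j=1$ and $c_j=\min(\beta,j)$. For even $j$, let

$$k_j=\begin{cases}K_s,&s>p,\\ j^2,&s=p,\end{cases}\qquad c_j=\min(\gamma,j)/k_j.$$

In every case $s/p-1<1/k_j$, so suitable $\theta_j$ exist. By (2.12), $M(f)=\beta$ and $T(f)=\gamma$.

Finally, replace the $j$th term of $f$ by a smooth non-negative function, compactly supported in $J_j$, that differs from it by at most $2^{-j}$ in $L^{2p}(G)$. The total change lies in $L^{2p}(G)$. By Theorem 2A and the triangle inequality, it alters neither $M$ nor $T$. The corresponding $h$ has all the required properties. □

**Proof of Corollary 2.** In both parts, sufficiency follows from Theorem 2A.

(i) Let $h$ be as in the second assertion, put $x_i=G^{-1}(t_i)$, and fix $c>0$. Let $w_n$ be the length of the interval $\{x\in(x_0,x_1):|f(x)|>cb_n\}$. The divergence of $\int_{t_0}^{t_1}|h|^{2p}$ gives $\sum nw_n=\infty$. The intervals

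$$\Big(\frac{x_0}n,\ \frac{x_0+\min(w_n,x_0/n)}n\Big)$$

are pairwise disjoint, and for large $n$ they lie in the respective sets (2.5). Hence, summing over large $n$,

$$\mathcal I(h,c)\ge e^{-2x_0}\sum_n\min(nw_n,x_0)=\infty.$$

So $T(h)\ge M(h)=\infty$. If $EX^{2p}=\infty$, we obtain such an $h\in\mathcal H$ by shifting the non-increasing member of $\mathcal H$ by $\frac12$ modulo $1$.

(ii) Suppose $EX^s=\infty$ for all $s>1$. Use the construction (2.11) with $s=p=1$, $k_j=j^2$, $c_j=1/j$ and $J_j=(j,j+1)$, and call the result $f_1$. Then $M(f_1)=0$ and $T(f_1)=\infty$.

For each $j$ there are arbitrarily large integers $N$ with

$$P(N/j<X\le2N/j)\ge N^{-1-\theta_j},$$

since otherwise $EX^s<\infty$ for $1<s<1+\theta_j$. Choose $N_j$ among them, so that the ranges $(N_j/j,2N_j/j]$ are disjoint.

Define $f$ on $A_j$ so that, under $G$ conditioned on $A_j$, it has the law of $X$ conditioned on the $j$th range. Since $G(A_j)\le N_j^{-1-\theta_j}$, this uses no more mass than that range has. On $A_0=(0,\infty)\setminus\bigcup_{j\ge1}A_j$, place the remaining mass of the law of $X$ in non-increasing order. Then $h=f\circ G^{-1}\in\mathcal H$, and with $f_0=f1_{A_0}$,

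$$f_1\le f\le2f_1+f_0.$$

The averages of $f_1$ are almost surely unbounded, so $T(f)=\infty$.

The function $f_0$ is integrable and non-increasing on $(0,1)$, and bounded elsewhere. So for $c>0$ and large $n$, the set $\{f_0>cn\}$ lies in an interval $(0,w_n]$, where $w_n$ is non-increasing and $\sum w_n<\infty$. Grouping the stages into dyadic blocks gives

$$\mathcal I(f_0\circ G^{-1},c)\le C+\sum_{k\text{ large}}4^{k+1}2^{-k}w_{2^k}<\infty.$$

Thus $M(f_0)=0$ and $M(f)=0$. By (1.2), $h$ satisfies (1.5). □

**Proof of Theorem 3.** Both weights are bounded above and away from zero on $[\frac12,1]$, so the two tails can be treated separately. Put $R_n(t)=1-\hat F_n(1-t)$ and $\phi(t)=t^{1/r}/\tilde q(t)$. Up to constant factors, the right tail contributes

$$\int_0^{1/2}\big(|R_n(t)-t|\,\phi(t)\big)^r\,\frac{dt}t.\tag{2.13}$$

For the left tail, use $\hat F_n$ and $q$ in place of $R_n$ and $\tilde q$, and omit the logarithms below. The function $\omega(t)=t\phi(t)$ is non-decreasing. Extend it by $\omega(t)=\omega(1)$ for $t>1$.

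Suppose that $\int(t/\tilde q(t))^rdt$ and $\int\log(1/t)\phi(t)\,dt$ are finite. Put

$$\psi(t)=t^{-1}\sup_{u\ge1}u^{-1/2}\omega(ut).$$

Then $\psi\ge\phi$, the function $t\psi(t)$ is non-decreasing, and $t^{1/2}\psi(t)$ is non-increasing. In particular, $\psi$ is continuous and decreasing, with $\psi(0+)=\infty$. Moreover,

$$t\psi(t)\le\sum_{j\ge1}2^{(1-j)/2}\omega(2^jt),\qquad\int_0^1\log(1/t)\,\omega(2^jt)\,\frac{dt}t\le Cj^2,$$

so $\int\log(1/t)\psi(t)\,dt<\infty$. Apply the theorem quoted in Section 1 with $\alpha=\frac14$ and weights $1$ and $\psi^{-3/4}$. It gives

$$|R_n(t)-t|\le\varepsilon_nn^{-1/4}\psi(t)^{-3/4}\quad(0<t<1),\qquad\varepsilon_n\to0\ \ a.s.$$

For large $n$, define $t_n\to0$ by $\psi(t_n)=n$. On $(0,t_n)$ we have $|R_n(t)-t|\le\varepsilon_n/n$. Once $\varepsilon_n<\frac12$, the step function $R_n$ can have no jump there, so it vanishes there. For $t\ge t_n$ we have $\psi(t)\le n(t_n/t)^{1/2}$. Hence (2.13) is at most

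$$\int_0^{t_n}\Big(\frac t{\tilde q(t)}\Big)^rdt+\varepsilon_n^r\int_{t_n}^\infty\Big(\frac{t_n}t\Big)^{r/8}\frac{dt}t,$$

which tends to $0$.

If $\int(t/\tilde q(t))^rdt=\infty$, then (2.13) is infinite, because $R_n$ vanishes near $0$. If $\int\log(1/t)\phi(t)\,dt=\infty$, apply the quoted theorem with $\alpha=0$ and weights $1$ and $1/(1+\phi)$. Since $|R_n(t)-t|\le1$ and $t\phi(t)\le\phi(1)$, almost surely there are points $u_n$ such that $R_n(u_n)\phi(u_n)\to\infty$ and $u_n\to0$ along a subsequence. For $u_n\le t\le2u_n$,

$$(R_n(t)-t)\phi(t)\ge\tfrac12R_n(u_n)\phi(u_n)-\phi(1).$$

So (2.13) tends to infinity along that subsequence. □
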